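# Order-Optimal Delay without Message Passing in Crosspoint Buffered Switches with Six-Cell Buffers and Any Round-Trip Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crosspoint buffers are meant to let independent port schedulers approach the performance of an output-queued switch. Existing guarantees need a speedup, a central scheduler or large buffers, or give no comparable delay bound. We design a randomized distributed algorithm, called TEMPO, for an $N\times N$ switch with no speedup, six cells per crosspoint, and any round-trip time $R$ between the inputs and the fabric. The ports share a slot clock and may send idle cells. They exchange no messages and are not told the arrival rates. For every i.i.d. Bernoulli traffic with load $\rho<1$, no buffer overflows and the long-run mean backlog is at most $CN\big(R+1/(1-\rho)\big)$, where $C$ is an absolute constant. If every input has load $\rho\ge1/2$, the mean delay is therefore $O\big(R+1/(1-\rho)\big)$ for every switch size. Under uniform traffic with $N\ge2$ and $\rho\ge1/2$, even an output-queued switch improves on this by only a constant factor.

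## I. Introduction

A large packet switch should have full throughput and low delay without a faster fabric or a central arbiter. The usual benchmark is the output-queued switch, whose mean backlog under uniform traffic is of order $N/(1-\rho)$ [2].

For bufferless input-queued switches, maximum weight matching gives full throughput [3], and the scaling $N/(1-\rho)$ was proposed as a target in [4]. It is attained in heavy traffic [5], [6]. In other regimes, batching policies have come progressively closer [7]–[9]. Most recently, Ameen and Wang [10] obtained $O\big(N\log\frac{N}{1-\rho}\,/(1-\rho)^{1+a}\big)$ for uniform traffic and any fixed $a>0$. All these policies are centralized.

A crosspoint buffered switch allows its ports to act separately. Simple rules give full throughput with a speedup of two [11], and approach it without speedup as the buffers grow [12]. Distance is a second obstacle. With credit-based flow control and $K$ cells per crosspoint, one flow gets a rate of at most $K/(R+1)$, so each of the $N^2$ buffers is normally sized to a round trip (see [13]). He et al. [14] showed that two-cell buffers can follow a given rate allocation at any latency. Their result leaves open how the ports could agree on a changing allocation by themselves, and how much delay this costs.

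Ye, Shen and Panwar [1] observed that the occupancy of a crosspoint buffer carries information between its two ports. Their algorithm DISQUO uses this to run Glauber dynamics with one-cell buffers. Its stability theorem assumes $R=0$ and knowledge of the largest queue in the switch. Its delay was studied by simulation, and appeared independent of $N$ and close to that of output queueing.

We prove that implicit signaling is enough for order-optimal delay. With six-cell buffers, one algorithm has long-run mean backlog $O\big(N(R+1/(1-\rho))\big)$ for all admissible Bernoulli traffic. There are no logarithmic factors, and the buffer size does not depend on $N$, $R$ or $\rho$.

The main step is a rate allocation that uses a fixed number of exchanges between neighboring ports. Each flow first smooths its own demand. Each port then cancels the remaining fluctuation of a flow by adjusting the flows that are no heavier. These adjustments disturb the ports at the other ends. The disturbances reaching any one port are independent, however, and their sum fits into its spare capacity.

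Several components are borrowed. Deadline-based tracking of a fluid schedule comes from [14], [15], and signaling by timing from [1], [16]. Conversion to Poisson traffic appears in [5], service ahead of a batch in [8], and dedicated slots for leftover cells in [10]. Those slots are analyzed by the usual half-load argument for maximal schedules [17].

The result has limits. The constants are very large, and we do not claim the $O(1)$ computation or the one-cell buffers of DISQUO. The bound is a long-run average, and the time needed to learn the rates depends on $N$, $R$ and the traffic. We make no claim about bufferless switches.

Section II collects the tools. Section III presents TEMPO and its guarantees, Section IV gives the matching lower bound, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

The algorithm has a small parameter $\epsilon$, and $\ell=\lceil\log^2(1/\epsilon)\rceil$. The letter $C$ denotes absolute constants, and $\tilde O$ hides fixed powers of $\ell$. An event holds *with high probability* (w.h.p.) if it fails with probability $o(\epsilon^k)$ for every fixed $k$, uniformly in $N$ and the rates. This property survives a union bound over polynomially many events in $1/\epsilon$. We write $\|X\|_q=(E|X|^q)^{1/q}$ and fix $p=100$.

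### B. Tracking a Fluid Schedule

**Lemma 1** (cf. [14], [15]). *Let $\phi_1,\phi_2,\dots$ be finitely many nondecreasing piecewise linear functions with $\phi_k(0)=0$ and $\sum_k\phi_k'\le1$. Slots can be assigned so that, for every integer $t$, index $k$ receives between $\lfloor\phi_k(t)\rfloor$ and $\lceil\phi_k(t)\rceil$ of the first $t$ slots. The rule looks ahead in each $\phi_k$ only until it has grown by one.*

*Proof:* Release job $(k,q)$ in the first slot $t$ with $\phi_k(t)>q-1$. Make it due in the first slot with $\phi_k(t)\ge q$. At most $\sum_k(\phi_k(t)-\phi_k(t'))\le t-t'$ jobs are both released and due in $(t',t]$. Hence earliest-deadline-first meets every deadline. ∎

### C. Moment Inequalities and Rounding

**Lemma 2.**

*(a) Let $X$ be a function of independent variables $Z_k$ that is $\alpha_k$-Lipschitz in $Z_k$. Then $\|X-EX\|_p\le C\big(\sum_k\alpha_k^2\|Z_k\|_p^2\big)^{1/2}$.*

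*(b) If $\|G(n)-G(n')\|_p\le\sqrt{V(n-n')}$ for all $n'\le n$, then $\big\|\max_{n'\le k\le n}|G(k)-G(n')|\big\|_p\le C\sqrt{V(n-n')}$.*

*Proof:* In (a), the $k$th Doob martingale difference has norm at most $2\alpha_k\|Z_k\|_p$. Apply the inequalities of Burkholder [18] and Minkowski. Part (b) is the maximal inequality of Móricz [19]. ∎

**Lemma 3** (Beck–Fiala rounding [20]). *If every column of a matrix $M$ has absolute sum at most $\Delta$, then for each $x\in[0,1]^n$ there is $x'\in\{0,1\}^n$ with $\|M(x-x')\|_\infty\le\Delta$.*

## III. TEMPO: A Message-Free Algorithm for a Crosspoint Buffered Switch

### A. Crosspoint Buffered Switch

A *flow* $e=(i,j)$ has a virtual output queue (VOQ) at input $i$ and a FIFO buffer of $K$ cells at crosspoint $(i,j)$. We write $e\ni v$ if port $v$ is an end of $e$. In each slot, every input writes at most one cell into its row of buffers. Then every output reads at most one cell from its column.

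Each input receives at most one cell per slot. The cell belongs to flow $e$ with probability $\lambda_e$, independently over slots and inputs. The load is $\rho=\max_v\sum_{e\ni v}\lambda_e$, and the traffic is *admissible* if $\rho<1$.

The output schedulers are at the fabric. The inputs are $R/2$ slots away in each direction, where $R\ge0$ is even. We label each input slot by the slot in which its cell reaches the fabric. With this convention writes are immediate, and in slot $t$ an input knows its buffers up to the end of slot $t-R-1$. At most $NR/2$ cells are in flight.

**Definition 1.** A scheduler is *message-free* if each port acts only on $N$, $R$, its index, the slot number, private randomness, and the following observations:

- An input sees its own arrivals and the delayed occupancies of its row.
- An output sees the occupancies of its column.

No scheduler reads the contents of a cell in the fabric. An input may write an *idle cell*, which uses slots and buffer space like any other cell and is discarded on leaving the switch. A scheduler is *lossless* if it never writes into a full buffer.

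**Definition 2.** Let $B(t)$ be the number of real cells in the switch after slot $t$, including those in flight. The *mean backlog* is $\bar B=\limsup_t\frac1t\sum_{t'\le t}EB(t')$. The *mean delay* is $\bar B/\sum_e\lambda_e$.

### B. Time Structure and Traffic Classes

Until Theorem 2 we assume that the ports know the rates. Set

$$\epsilon=\min\Big\{\epsilon_0,\,1-\rho,\,\frac1{R+1}\Big\},\quad \delta=\frac{\epsilon}{40},\quad \eta=\ell^{-5},\quad b=\Big\lceil\frac8\epsilon\Big\rceil,$$

$$F=\Big\lceil\frac{\ell^5}{\epsilon}\Big\rceil,\qquad \theta=\Big\lceil\frac{\kappa^2}{\delta^2F}\Big\rceil,\qquad s=\sqrt{F/\theta}.$$

The large absolute constant $\kappa$ is fixed in Appendix D, and the small absolute constant $\epsilon_0$ is chosen last. Then $F\theta=\Theta(\epsilon^{-2})$ and $1\le s\le\delta F/\kappa$.

A *cycle* is one *backup slot* followed by $b-1$ *ordinary slots*. A *frame* has $F$ ordinary slots. An *epoch* has $T$ ordinary slots, where $T\in[\epsilon^{-8},2\epsilon^{-8}]$ is a multiple of $F(b-1)$. It thus has $n_b=T/(b-1)$ cycles. Put $T'=T-\lceil\epsilon^{-2}\rceil$. Within an epoch, time is counted in ordinary slots.

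**Admission.** Let $\nu_e=(1+\epsilon/2)\lambda_e$, so that these rates sum to at most $1-\epsilon/2$ at each port. Arrivals at input $i$ first join a FIFO *admission queue*. In every ordinary slot, the input draws a Poisson number of tokens with mean $\sum_{e\ni i}\nu_e$. Each token admits the head cell to its VOQ. If the queue is empty, the token admits an idle cell, whose flow is drawn in proportion to $\lambda_e$.

**Lemma 4.** *The admission counts are independent over flows and ordinary slots, and are Poisson with means $\nu_e$. At any time, an admission queue exceeds $x$ with probability at most $Ce^{-\epsilon x/16}$.*

*Proof:* The destinations of the admitted cells are i.i.d. and independent of the arrival times and tokens. This proves the first claim.

The queue length is the largest excess of arrivals over tokens in an interval ending now. Over a cycle, the mean number of tokens is at least $1+\epsilon/4$ times the mean number of arrivals. For $\gamma=\epsilon/16$ we have $e^\gamma-1\le(1+\epsilon/4)(1-e^{-\gamma})$. The exponential supermartingale inequality gives the tail, with partial cycles affecting only $C$. ∎

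All further queues at an input are bookkeeping. Physically, a write always takes the head of the VOQ, so cells stay in order.

**Classes.** A flow is *light* if $\nu_e\le\epsilon/\ell^4$, *heavy* if $\nu_e>\epsilon\ell^6$, and *medium* otherwise. A port has $\tilde O(1/\epsilon)$ flows that are not light.

The medium flows will be divided into *carriers*, *promoted* flows and *paced* flows. Heavy flows, carriers and promoted flows are called *reserved*. A reserved flow has weight $w_e=\nu_e/\eta$ if it is a carrier, and $w_e=\nu_e$ otherwise.

At port $v$, let $w_v$ be the total weight and $w_v^{\rm car}$ the weight of the carriers. Let $\nu_v^{\rm res}$, $\nu_v^{\rm pac}$ and $\nu_v^{\rm lt}$ be the total reserved, paced and light rates.

**Lemma 5.** *The division can be chosen so that:*

- *the reserved medium flows have total rate at most $4\eta N$;*
- *$w_v\le3$ at every port;*
- *$\nu_v^{\rm pac}\ge\eta$ and $w_v^{\rm car}\ge\nu_v^{\rm pac}/2$ at every port that has a paced flow.*

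*Proof:* Apply Lemma 3 to the constant vector $\eta$ on the medium flows. This selects carriers whose rate at each port is $\eta$ times its medium rate, up to an error $2\epsilon\ell^6$. Then, while the remaining medium rate at some port lies in $(0,\eta)$, promote all its remaining medium flows. This happens at most once per port. The flows that are left are paced, and the three claims follow. ∎

### C. The Rate Allocation Algorithm

Each reserved flow smooths its demand with the following *regulator*.

**Lemma 6.** *There is an absolute constant $H\ge1$ with the following property. Let $m\ge1$ and $0<\sigma\le\sqrt m/2$, and let $m+\xi(n)$ be i.i.d. Poisson with mean $m$. Define*

$$u(y)=\frac{Hm}{y^++H\sqrt m},\qquad g(n)=\sigma-u(y(n-1)),\qquad y(n)=y(n-1)+\xi(n)-g(n).\tag{1}$$

*Then $|g|\le\sqrt m$. Changing $y(n)$ or $\xi(n)$ by $\Delta$ changes the later values of $g$ by at most $|\Delta|$ in absolute sum. The chain has a stationary law under which $Eg=0$ and*

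$$\|g\|_p\le3\sigma,\qquad \|y\|_p\le\frac{Cm}{\sigma},\qquad Ee^{-y/(C\sqrt m)}\le C,\qquad \Big\|\sum_{n=1}^kg(n)\Big\|_p\le C\sqrt{mk}.$$

*Proof:* See Appendix A. ∎

Order the reserved flows at port $v$ by increasing rate, with ties broken by index, and write $\preceq$ for this order. Define

$$\tau_v(f)=\sum_{e\preceq f}\nu_e,\qquad a^v_{ef}=\frac{\nu_e}{\tau_v(f)}\mathbf 1\{e\preceq f\}.$$

Let $a_e^v=w_e/w_v^{\rm car}$ if $e$ is a carrier, and $a_e^v=0$ otherwise. Then $\sum_ea^v_{ef}=1$, and $\sum_ea_e^v=1$ if $v$ has a paced flow. For a reserved flow put

$$m_e=\nu_eF\ge\ell,\qquad \sigma_e^2=\min\Big\{\frac{m_e}4,\ s^2\Big(\nu_e+\min_{v\in e}\tau_v(e)^{3/2}\Big)\Big\}.$$

Let $\xi_e(n)$ be the number of admissions of $e$ in frame $n$, minus its mean. Define $\xi_v(n)$ in the same way for all the paced flows at $v$ together. Put $\theta_v=\lceil\epsilon^{-0.4}\rceil$ for an input and $\theta_v=\lceil\epsilon^{-0.8}\rceil$ for an output.

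Let $\mathcal S$ be the moving average $\mathcal Sx(n)=\theta^{-1}\sum_{k=0}^{\theta-1}x(n-k)$. The sequences $\xi$, $g$ and $d$ are zero for $n\le0$. At the start of each epoch, the inputs draw the values $y_e(0)$ independently from their stationary laws.

> **Rate Allocation Algorithm** (round $n$ of an epoch)
>
> 1) *Demands.* Each reserved flow computes $g_e(n)$ from (1), with parameters $m_e$ and $\sigma_e$. Each port computes
> $$d_v(n)=\theta_v^{-1}\sum_{k=1}^{\theta_v}\xi_v(n-k).$$
>
> 2) *Corrections.* For each reserved $e\ni v$, port $v$ computes
> $$c_e^v=(I-\mathcal S)\Big(\sum_fa^v_{ef}g_f+a^v_ed_v\Big).$$
>
> 3) *Offers.* For $e=(i,j)$ put $z_e=g_e-c_e^i-c_e^j$. Port $v$ computes $r_v=d_v+\sum_{e\ni v}z_e$ and offers
> $$x_e^v=m_e+5\delta Fw_e+z_e-\frac{w_e}{w_v}(r_v-\delta F)^+.$$
> If any of its offers is below $m_e/2$, the port *defaults* and offers $m_e/2$ to every reserved $e\ni v$.
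>
> 4) *Agreement.* Set $x_e(n)=\min\{x_e^i,x_e^j\}$.

In frame $n+4$, reserved flow $e$ is served at rate $x_e(n)/F$, and the paced flows at $v$ share a *lane* of rate $\nu_v^{\rm pac}+d_v(n)/F$. In the first four frames these rates are $\nu_e$ and $\nu_v^{\rm pac}$. The light flows at $v$ always share a lane of rate $\mu_v=\nu_v^{\rm lt}+\delta$.

The implementation departs from these formulas in three ways:

- An output computes $d_v$ from the cells written to it, since it cannot see admissions.
- Every port truncates $d_v$ to $[-\sqrt\epsilon F,\sqrt\epsilon F]$.
- Demands, corrections and offers are rounded down to multiples of $\epsilon^5$ before they are used.

We write $\hat d_v$ for the implemented value of $d_v$. In the analysis, $g$, $d$, $c$ and $r$ denote the ideal values.

### D. Distributed Implementation

Each port divides its ordinary slots among its reserved flows and its two lanes by Lemma 1.

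**Reserved flows and signals.** Let $\phi_e(t)$ be the integral of the agreed rate, continued across epochs. The input tracks $\phi_e+h_e^i$, and the output tracks $(\phi_e-2+h_e^j)^+$. The perturbations $h$ carry the signals.

Let $P=\lceil4\ell^4/\epsilon\rceil$. A *tent* rises linearly from 0 to 1 in $P$ slots and returns to 0 in $P$ more. Each port pairs its reserved flows by a fixed rule, possibly leaving one flow without a partner. To send a bit on a flow, the port adds plus or minus a tent to that flow, and the opposite tent to its partner.

The middle half of each frame is divided into intervals of length $2P$. They are used in rotation by:

1. inputs, on the first flow of each pair;
2. inputs, on the second flow;
3. outputs, on the first flow;
4. outputs, on the second flow.

At the peak of the tent, the receiver compares the sender's cumulative count with the sender's unperturbed curve. The demands of round $n$ are sent in frame $n$, the corrections in frame $n+1$, and the offers or default flags in frame $n+2$.

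**Paced and light flows.** Each such flow passes through a *spacer*. It releases cells as early as possible, subject to a gap of at least $W_e$ slots, where

$$W_e=\lfloor1/(\nu_e+\epsilon)\rfloor\ \text{ (paced)},\qquad W_e=\lceil\ell^2/\epsilon\rceil\ \text{ (light)}.$$

At the start of an epoch, each spacer is independently put in its stationary state, using idle cells. Released cells join the FIFO of their lane at the input. Put $\omega=\epsilon^{-0.95}$. Cells written in ordinary slots are called *main cells*.

> **Input Scheduling Algorithm** (ordinary slot $t$)
>
> - In a slot of a reserved flow, write one of its cells admitted in this epoch. If none is waiting, write an idle cell.
> - In a slot of a lane, remove the head of its FIFO. Write it if it is safe, and otherwise *set it aside*.
> - A paced cell is safe if its buffer held at most one main cell after slot $t-R-1$. A light cell is safe if its buffer is known to hold no main cell.
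> - Set aside any cell that has waited in the FIFO for more than $\omega$ slots (paced) or $W_e/4$ slots (light). Write no paced or light cell after time $T'$.

> **Output Scheduling Algorithm** (ordinary slot $t$)
>
> - In a slot of a reserved flow, read from its buffer.
> - The slots of the paced lane *poll* the paced flows by Lemma 1, with shares $\nu_e/\nu_j^{\rm pac}$. If the polled buffer has a main cell that has waited more than $\omega$ slots, read from it. Otherwise read the paced cell that was written first.
> - The light lane reads this epoch's light cells in the order they were written. It idles in the last $R+1$ slots of the epoch.

**Backup slots.** When an epoch ends, all admitted cells still at the inputs become *backup cells*. Light main cells still in the buffers become *old cells*.

In a backup slot, each input writes a backup cell into a buffer that holds no backup cell, if it can. Each output then reads an old cell if it has one, and otherwise a backup cell. Ties are broken by index.

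**Lemma 7.** *Given the rates, TEMPO is message-free, needs no speedup, and is lossless with $K=6$.*

*Proof: Capacity.* Without a default, the offers of port $v$ satisfy

$$\sum_ex_e^v+\hat d_v\le F(\nu_v^{\rm res}+5\delta w_v+\delta).$$

This also holds after a default. Indeed, $\hat d_v\neq0$ implies $\nu_v^{\rm res}\ge\eta^2/2\ge2\sqrt\epsilon$ by Lemma 5. So the rates at a port sum to at most $1-\epsilon/2+17\delta$.

Paired tents cancel, and an unpaired tent adds at most $1/P\le\delta$. Each tracked reserved curve has slope at least $\nu_e/2-1/P\ge\nu_e/4$ once it is positive. The lanes have rates at least $\eta/2$ and $\delta$. Hence Lemma 1 applies, with a look-ahead of less than $F/4$ slots. Rates are known a frame ahead, and a port knows its own tents $F/4$ slots ahead.

*Signals.* A port deduces the actions of the other end from the occupancy and its own actions. Since $\lfloor x+1\rfloor>x>\lceil x-1\rceil$, every bit is decoded correctly. Since $R+1<F/4$, it is decoded within the same frame. A frame carries at least $\ell/100$ bits per reserved flow in each direction, and only $O(\log(1/\epsilon))$ are needed.

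*Reserved buffers.* At most one of $h_e^i$ and $h_e^j$ is nonzero at a time. So $\phi_e+h_e^i$ exceeds $\phi_e-2+h_e^j$ by between 1 and 3. After each slot, writes minus reads therefore lies in $[0,4]$. Just after a write it is at most 5.

*Paced buffers.* Writes of one flow are at least $W_e-\omega>\omega$ slots apart. So a poll that removes no cell of the flow leaves at most one main cell in its buffer.

Consider a write at time $t$. Let $t'<t$ be the last such poll after $t-R-1$, or let $t'=t-R-1$ if there is none. The buffer has at most one main cell after slot $t'$, and $t-t'\le1/\epsilon$. The number of writes in $(t',t]$ is at most

$$(t-t'+\omega)/W_e+1\le\nu_e(t-t')+2+o(1).$$

The lane has rate at least $\nu_j^{\rm pac}-\sqrt\epsilon$. So there are at least $\nu_e(t-t')-2-o(1)$ polls in $(t',t)$, and each removes a cell. The occupancy is an integer and is at most $5+o(1)$, hence at most 5. After $T'$, these buffers empty within $\tilde O(1/\epsilon)$ slots.

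*Other cells.* A light buffer holds at most one main cell. Backup slots are more than $R+1$ slots apart, so an input knows whether its last backup cell has been read. Backup cells add at most one cell per buffer. ∎

### E. Example

The following calculation explains the design and is not used in the proofs. Suppose every port has $k$ flows of rate about $1/k$. Giving each flow a fixed spare rate $\epsilon/k$ leads to $k/\epsilon$ queued cells per port.

The regulator instead lets each rate fluctuate by about $\epsilon$. This needs only $1/(k\epsilon)$ cells per flow, but the port total now fluctuates by $\epsilon\sqrt k$. The port cancels this by changing each flow by about $\epsilon/\sqrt k$. A neighboring port receives $k$ independent changes of that size, and their sum is of order $\epsilon$.

Reservation also costs polylogarithmically many cells per flow, which is too much when $k$ is near $1/\epsilon$. For this reason most medium flows are paced, and a few carriers absorb their fluctuations.

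### F. Queue Lengths

The next lemmas concern one epoch, and hold conditionally on the past.

**Lemma 8** (paced flows). *The spacer of a paced flow holds at most $\nu_e/\epsilon$ cells on average. For each port $v$, the following hold w.h.p. up to time $T'$:*

- *no paced cell of $v$ is set aside;*
- *none remains in the switch for more than $\tilde O(\epsilon^{-0.9})$ slots after its release;*
- *$|\hat d_v-d_v|=\tilde O(\epsilon^{0.1})$.*

**Lemma 9** (light flows). *At any $t\le T'$, consider this epoch's light cells in spacers, FIFOs and buffers. Their mean number is at most $CN/\epsilon$, and the number belonging to one port has $L^2$ norm $\tilde O(1/\epsilon)$.*

*For each port $v$ there is a variable $V_v$ with $\|V_v\|_2\le1/T$. It bounds the number of light cells of $v$ that become old, or that are set aside by time $T'$ although their output began the epoch without old cells.*

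**Lemma 10** (reserved flows). *Let $Q_e(t)$ count this epoch's cells of the reserved flow $e$ at its input, together with the main cells in its buffer. There are numbers $q_e=\tilde O(1/\epsilon)$ with $\sum_eq_e\le CN/\epsilon$ such that $\|Q_e(t)\|_2\le q_e$ for all $t\le T'$.*

These lemmas are proved in Appendices B, C and D. Let $B_0(t)$ count all cells in the VOQs and buffers.

**Lemma 11.** *There is a potential $\Phi\ge0$, initially zero, whose values $\Phi$ and $\Phi'$ at the start and end of an epoch satisfy*

$$E\Big[\sum_tB_0(t)+2b(\Phi'-\Phi)\ \Big|\ \text{past}\Big]\le\frac{CN}{\epsilon}\,bn_b.\tag{2}$$

*The sum runs over all $bn_b$ slots of the epoch.*

*Proof:* See Appendix E. ∎

### G. System Stability and Delay

**Theorem 1.** *For admissible Bernoulli traffic with rates known to the ports, TEMPO with $K=6$, started empty, has $\bar B\le CN\big(R+1/(1-\rho)\big)$.*

*Proof:* Summing (2) over epochs bounds the time average of $EB_0$ by $CN/\epsilon$. The admission queues add $CN/\epsilon$ by Lemma 4, and the cells in flight add at most $NR/2$. Finally, $1/\epsilon\le C\big(R+1/(1-\rho)\big)$. ∎

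The ports can also measure the rates and share them through the buffers, using a vanishing fraction of the slots. This gives the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $N$ and $R$ there is a randomized, message-free, lossless scheduler with $K=6$ and no speedup, not depending on the rates, such that from an empty switch and for every admissible Bernoulli traffic,*

$$\bar B\le CN\Big(R+\frac1{1-\rho}\Big).$$

*In particular, it achieves 100% throughput. If every input has load $\rho\ge1/2$, its mean delay is at most $2C\big(R+1/(1-\rho)\big)$.*

*Proof:* See Appendix F. ∎

## IV. Comparison with Output Queueing

The following consequence of [2] shows that the order in Theorem 2 cannot be improved.

**Theorem 3.** *Let $\lambda_e=\rho/N$ for all $e$, with $\rho<1$. Every scheduler, even a centralized one with infinite buffers, has*

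$$\bar B\ge\frac{\rho NR}{2}+\frac{(N-1)\rho^2}{2(1-\rho)}.$$

*Proof:* Cells that arrived in the last $R/2$ slots have not reached the fabric. Among the earlier cells, at least as many remain as in a work-conserving queue at each output. By [2], the mean length of each such queue tends to $\frac{N-1}{N}\cdot\frac{\rho^2}{2(1-\rho)}$. ∎

For $N\ge2$ and $\rho\ge1/2$, this is within an absolute factor of the bound in Theorem 2.

## V. Conclusion

For equally loaded inputs under Bernoulli traffic, with $N\ge2$ and $\rho\ge1/2$, the best mean delay that can be guaranteed over all traffic patterns is $\Theta\big(R+1/(1-\rho)\big)$. Six cells per crosspoint and the information in their occupancies suffice to attain it. We have not determined whether one cell suffices for the same bound, or whether a rule as simple as DISQUO can attain it with moderate constants.

## References

[1] S. Ye, Y. Shen and S. Panwar, "Distributed scheduling algorithms for high-speed switching systems," arXiv:1112.4214, 2011. See also arXiv:1406.4235.

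[2] M. Karol, M. Hluchyj and S. Morgan, "Input versus output queueing on a space-division packet switch," *IEEE Trans. Commun.*, 1987.

[3] N. McKeown, A. Mekkittikul, V. Anantharam and J. Walrand, "Achieving 100% throughput in an input-queued switch," *IEEE Trans. Commun.*, 1999.

[4] D. Shah, J. Tsitsiklis and Y. Zhong, "Optimal scaling of average queue sizes in an input-queued switch: an open problem," *Queueing Systems*, 2011.

[5] D. Shah, N. Walton and Y. Zhong, "Optimal queue-size scaling in switched networks," *Ann. Appl. Probab.*, 2014.

[6] S. T. Maguluri and R. Srikant, "Heavy traffic queue length behavior in a switch under the MaxWeight algorithm," *Stochastic Systems*, 2016.

[7] M. Neely, E. Modiano and Y.-S. Cheng, "Logarithmic delay for N×N packet switches under the crossbar constraint," *IEEE/ACM Trans. Netw.*, 2007.

[8] D. Shah, J. Tsitsiklis and Y. Zhong, "On queue-size scaling for input-queued switches," *Stochastic Systems*, 2016.

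[9] J. Xu and Y. Zhong, "Improved queue-size scaling for input-queued switches via graph factorization," *Adv. Appl. Probab.*, 2020.

[10] T. Ameen and W. Wang, "Approaching optimal scaling of queue size for an input-queued switch," arXiv:2610.37521, 2026.

[11] S.-T. Chuang, S. Iyer and N. McKeown, "Practical algorithms for performance guarantees in buffered crossbars," *IEEE INFOCOM*, 2005.

[12] P. Giaccone, E. Leonardi and D. Shah, "On the maximal throughput of networks with finite buffers and its application to buffered crossbars," *IEEE INFOCOM*, 2005.

[13] M. Gusat, F. Abel, F. Gramsamer, R. Luijten, C. Minkenberg and M. Verhappen, "A stability study of CIOQ switches with finite buffers and non-negligible round-trip time," IBM Research Report RZ 3440, 2002.

[14] S.-M. He et al., "On guaranteed smooth switching for buffered crossbar switches," *IEEE/ACM Trans. Netw.*, 2008.

[15] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, 1980.

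[16] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, 1996.

[17] J. G. Dai and B. Prabhakar, "The throughput of data switches with and without speedup," *IEEE INFOCOM*, 2000.

[18] D. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, 1973.

[19] F. Móricz, "Moment inequalities and the strong laws of large numbers," *Z. Wahrsch. Verw. Gebiete*, 1976.

[20] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, 1981.

## Appendix

### A. Proof of Lemma 6

We have $0<u\le\sqrt m$, so $|g|\le\sqrt m$. Also $-1\le u'\le0$. Hence the gap between two trajectories driven by the same $\xi$ keeps its sign, and shrinks in each step by exactly the difference of their values of $g$. This proves the Lipschitz claim.

Let $\Delta=\xi+u(y)-\sigma$ be one increment. Then $E[e^{|\Delta|/\sqrt m}\mid y]\le C$, with $C$ independent of $H$. Choose a small absolute $\gamma>0$ and put $\alpha=\gamma\sigma/m$. We have $u\le\sigma/2$ for $y\ge2Hm/\sigma$, and $u=\sqrt m$ for $y\le0$. Second-order expansions therefore give

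$$E[e^{\alpha(y+\Delta)}\mid y]\le(1-\alpha\sigma/4)e^{\alpha y}+\alpha u(y)e^{2H\gamma},$$

$$E[e^{-\gamma(y+\Delta)/\sqrt m}\mid y]\le(1-\gamma/4)e^{-\gamma y/\sqrt m}+C.$$

The chain is Feller, so these drift bounds yield a stationary law under which both exponentials are integrable. Stationarity gives $E\Delta=0$, that is, $Eu=\sigma$. Taking expectations above gives $Ee^{\alpha y}\le4e^{2H\gamma}$ and $Ee^{-\gamma y/\sqrt m}\le C$. These imply both bounds on $y$.

Next take a function $\Psi$ with $\Psi'=-u^{p-1}$. Then $0\le\Psi''\le(p-1)u^p/(Hm)$, and $u(y+x)\le u(y)(1+|x|/\sqrt m)$. By Taylor's formula,

$$0=E[\Psi(y+\Delta)-\Psi(y)]\le-Eu^p+\sigma Eu^{p-1}+\frac{C_1}{H}Eu^p,$$

where $C_1$ is independent of $H$. Take $H\ge2C_1$. Hölder's inequality gives $\|u\|_p\le2\sigma$, so $\|g\|_p\le3\sigma$.

Finally, $\sum_{n\le k}g(n)=\sum_{n\le k}\xi(n)+y(0)-y(k)$. Its norm is at most $\min\{3\sigma k,\ C\sqrt{mk}+Cm/\sigma\}\le C\sqrt{mk}$. ∎

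### B. Proof of Lemma 8

**Spacers.** A spacer is a single-server queue with service time $W_e$ that releases a cell when its service begins. Its content $J_e$ is at most its workload divided by $W_e$. The stationary workload is

$$\sup_{k\ge0}\big(W_e\cdot(\text{admissions in the last }k\text{ slots})-k\big).\tag{3}$$

Put $\varrho_e=\nu_eW_e$. For a paced flow, the Pollaczek–Khinchine formula gives $EJ_e\le\varrho_e/(1-\varrho_e)\le\nu_e/\epsilon$.

For $\gamma=\min\{1,\epsilon/\nu_e\}\ge\ell^{-6}$ we have $\varrho_e(e^\gamma-1)\le\gamma$. Hence (3) gives $\Pr(J_e\ge x)\le e^{-\gamma x}$. The $\tilde O(1/\epsilon)$ paced spacers of a port are independent and stationary. By Bernstein's inequality, w.h.p. their total content stays within $\tilde O(\epsilon^{-1/2})$ of its constant mean throughout the epoch. Cumulative releases and cumulative admissions then differ by $\tilde O(\epsilon^{-1/2})$.

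Let $\tilde A_v(t)$ be the centered cumulative paced admissions at $v$, taken as zero for $t\le0$. W.h.p. it changes by $\tilde O(\sqrt k)$ over every interval of $k$ slots. Moreover,

$$\sum_{n'\le n}d_v(n')=\frac1{\theta_v}\sum_{k=1}^{\theta_v}\tilde A_v((n-k)F).\tag{4}$$

**Inputs.** On these events $|d_i|=\tilde O(\sqrt{F/\theta_i})$, so there is no truncation. By (4), cumulative releases and cumulative lane slots differ by $\tilde O(\sqrt{F\theta_i})=\tilde O(\epsilon^{-0.7})$. The FIFO length is at most twice the largest such difference, and the lane has rate at least $\eta/2$. So all waits are $\tilde O(\epsilon^{-0.7})<\omega$.

**Outputs.** Assume these events for output $j$ and for its $\tilde O(1/\epsilon)$ paced inputs. Call a cell *overdue* if it has waited more than $\omega$ slots in its buffer. Until the first overdue cell, each paced buffer of $j$ holds at most one main cell. So no cell for $j$ is set aside, and the output lane is FIFO.

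During this time, the cells for $j$ in the input FIFOs were all released in the last $\tilde O(\epsilon^{-0.7})$ slots. Hence the centered cumulative writes equal $\tilde A_j+\tilde O(\epsilon^{-0.7})$. It follows that there is no truncation, and that

$$|\hat d_j-d_j|=\tilde O(\epsilon^{-0.7})/\theta_j=\tilde O(\epsilon^{0.1}).$$

Applying (4) to the writes bounds the backlog and the waits at $j$ by $\tilde O(\sqrt{F\theta_j})=\tilde O(\epsilon^{-0.9})<\omega$. Thus no cell becomes overdue by time $T'$.

For an input, take a union bound over its paced outputs. ∎

### C. Proof of Lemma 9

A port may have $N$ light flows, so we avoid union bounds over them. Write $W=\lceil\ell^2/\epsilon\rceil$.

**Spacers.** By (3), $J_e\ge k\ge1$ requires at least $n+k$ admissions in the last $nW$ slots, for some $n\ge1$. Hence $\Pr(J_e\ge k)\le\sum_{n\ge1}(3\varrho_e)^{n+k}$. Since $\varrho_e\le2/\ell$, we get $E\exp(J_e)\le\exp(C\varrho_e^2)$. Also $\sum_{e\ni v}\varrho_e^2\le4\nu_v^{\rm lt}/\epsilon$.

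Let $J_v^*$ be the largest total content of the light spacers of $v$ during the epoch. Then

$$\Pr\big(J_v^*>C\nu_v^{\rm lt}/\epsilon+x\big)\le2Te^{-x}.\tag{5}$$

Let $Z_v(t)$ be the maximum, over $t'\le t$, of the light admissions at $v$ in $(t',t]$ minus $(\mu_v-\delta/2)(t-t')$. The exponential supermartingale gives

$$\Pr(Z_v(t)>x)\le e^{-\delta x/(2\mu_v)}.\tag{6}$$

A superscript $e$ means that flow $e$ is omitted. The bounds (5) and (6) remain valid.

**Inputs.** Flow $e=(i,j)$ releases at most $k/W+1\le\delta k/2+1$ cells in $k$ slots. The other flows release at most their admissions plus $J_i^{*e}$. So a cell of $e$ released at time $t$ waits at most

$$D_e(t)=\big(Z_i^e(t)+J_i^{*e}+8\big)/\mu_i.$$

This bound is independent of flow $e$. W.h.p. it is at most $C\ell/\epsilon<W/4$ throughout the epoch.

Let $U_e(t)$ indicate that $e$ had a release at some $t'\le t$ with $t-t'\le\min\{D_e(t'),W/4\}$. It bounds the number of cells of $e$ in the input FIFO. A stationary spacer releases a cell with probability $\nu_e$ in each slot. Summing over $t'$ with (5) and (6) gives

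$$EU_e(t)\le \bar u_e:=C\nu_e(1/\epsilon+\ell/\mu_i).$$

Here $\sum_e\bar u_e\le CN/\epsilon$, and $\sum_{e\ni j}\bar u_e\le C\nu_j^{\rm lt}\ell/\epsilon$ for each output $j$.

**Outputs.** The variables $U_e(t)$ with $e\ni j$ depend on different inputs, so they are independent. For $U_j^*=\max_t\sum_{e\ni j}U_e(t)$, Chernoff's bound gives

$$\Pr\Big(U_j^*>2\sum_{e\ni j}\bar u_e+x\Big)\le2Te^{-x}.$$

The writes in any interval are at most the admissions plus $J_j^*+U_j^*$. So the light lane at $j$ holds at most $Z_j(t)+J_j^*+U_j^*+4$ cells. Together with the tail bounds above, this proves the first part of the lemma.

**Failures.** Flow $e$ writes at most $\delta k/2+2$ cells in $k$ slots. Its cells therefore wait at the output for at most

$$\big(Z_j^e(t)+J_j^{*e}+U_j^{*e}+9\big)/\mu_j.$$

This is also independent of flow $e$, and w.h.p. it is at most $C\ell/\epsilon<W/4$ throughout the epoch.

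Let $\mathcal E_e$ be the event that both waiting bounds stay below $W/4$. On $\mathcal E_e$, no cell of $e$ becomes old. Also, since $R+1<W/4$, the input sees each written cell depart before the next one is released. If the buffer began without an old cell, no cell is then set aside by time $T'$.

Let $V_v$ count all the cells created in this epoch, including initial spacer contents, of those light flows $e\ni v$ for which $\mathcal E_e$ fails. By independence,

$$EV_v\le CT\max_e\Pr(\mathcal E_e^c),$$

which is smaller than every power of $\epsilon$. Also $EV_v^3\le CT^3$. The inequality $EV_v^2\le(EV_v\cdot EV_v^3)^{1/2}$ finishes the proof. ∎

### D. Proof of Lemma 10

Comparison with integrals gives, at every port and for $0<\alpha<1$,

$$\sum_e\frac{\nu_e}{\tau_v(e)^\alpha}\le\frac1{1-\alpha},\qquad \sum_{f\succeq e}\frac{\nu_f}{\tau_v(f)^2}\le\frac2{\tau_v(e)}.\tag{7}$$

From the definition of $\sigma_e$ and $F/s\le C/\epsilon$,

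$$\frac{m_e}{\sigma_e}\le\sqrt{m_e\theta},\qquad \frac{m_e}{\sigma_e}\le2\sqrt{m_e}+\frac C\epsilon\sum_{v\in e}\frac{\nu_e}{\tau_v(e)^{3/4}}.\tag{8}$$

Define $(\beta_e^v)^2=\sum_f\nu_f(a_{ef}^v)^2+\nu_v^{\rm pac}(a_e^v)^2$. By (7) and Lemma 5,

$$(\beta_e^v)^2\le\frac{2\nu_e^2}{\tau_v(e)}+2w_ea_e^v\le4w_e,\qquad \sum_{e\ni v}(\beta_e^v)^{4/3}w_e^{-1/3}\le C.\tag{9}$$

For the last bound, the sum is at most $C\sum_e\nu_e\tau_v(e)^{-2/3}+C(w_v^{\rm car})^{1/3}$.

**Step 1: the residual at a port.** Since $\nu_e\le\nu_f$ for $f\succeq e$, (7) gives

$$\sum_f(a^v_{ef}\sigma_f)^2\le s^2\nu_e^2\sum_{f\succeq e}\frac{\nu_f}{\tau_v(f)^2}+s^2\nu_e\sum_{f\succeq e}\frac{\nu_f}{\tau_v(f)^{1/2}}\le4s^2\nu_e.$$

If $v$ has paced flows, then $\|a_e^vd_v\|_p^2\le C(a_e^v)^2F/\theta_v=w_e\tilde O(\epsilon^{0.4})$, which is at most $s^2w_e$. The $g_f$ are independent and centered, and $\mathcal S$ is an average. Lemmas 2(a) and 6 therefore give

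$$\|c_e^v(n)\|_p\le Cs\sqrt{w_e}.\tag{10}$$

The corrections made by $v$ sum to $(I-\mathcal S)(d_v+\sum_eg_e)$. Hence

$$r_v=\mathcal S\Big(d_v+\sum_{e\ni v}g_e\Big)-\sum_{e=\{v,v'\}}c_e^{v'}.\tag{11}$$

By the bound on sums in Lemma 6 and the corresponding Poisson bound, the first term has norm at most

$$C\sqrt{(\nu_v^{\rm res}+\nu_v^{\rm pac})F/\theta}\le Cs\sqrt{w_v}.$$

Distinct neighbors $v'$ lie on the same side of the switch and share no flow. So the terms of the second sum in (11) are independent, and they are centered. By (10),

$$\|r_v(n)\|_p\le Cs\sqrt{w_v}.\tag{12}$$

The constant in (12) does not depend on $\kappa$. Since $(r-x)^+\le r^2/(4x)$ and $s\le\delta F/\kappa$, we can now fix $\kappa$ so that

$$E(r_v(n)-\delta F)^+\le\delta Fw_v/4.\tag{13}$$

**Step 2: accumulated cuts.** Fix $n$. Let $X_k$ be the sum of $(r_v-\delta F)^+$ over the $k$ rounds ending with round $n$, and put

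$$\Lambda_v=\max_{k\ge0}(X_k-\delta Fw_vk).$$

We show that $\|\Lambda_v\|_2\le C/\epsilon$.

The variable $X_k$ is a function of the counts $\xi_f$ in the last $k+2\theta$ frames and the regulator states just before them. If this window reaches the start of the epoch, use the initial states. All these variables are independent.

By (11) and Lemma 6, $X_k$ is $\alpha_f$-Lipschitz in each variable of flow $f$, with the following constants. If $f\ni v$, then $\alpha_f\le3$. Any other relevant flow meets a neighbor $v'$ that is joined to $v$ by a reserved flow $e$. In that case $\alpha_f\le2a^{v'}_{ef}$ if $f$ is reserved, and $\alpha_f\le2a_e^{v'}$ if $f$ is paced.

By (9), $\sum_f\nu_f\alpha_f^2\le Cw_v$. Lemma 2(a) and the first bound in (8) give

$$\|X_k-EX_k\|_p\le C\sqrt{w_vFk}\qquad(k\ge\theta).$$

Put $k_h=2^h\lceil3\theta/w_v\rceil$ and $\Delta_h=\delta Fw_vk_h/4=\Theta(2^h/\epsilon)$. Then $EX_{k_h}\le\Delta_h$ by (13), and $\|X_{k_h}-EX_{k_h}\|_p\le C2^{h/2}/\epsilon$. Since $X_k$ is nondecreasing in $k$,

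$$\Lambda_v\le X_{k_0}+\sum_{h\ge1}\big(X_{k_h}-EX_{k_h}-\Delta_h\big)^+.$$

The first term has $L^2$ norm at most $C/\epsilon$. Using $(x-\Delta)^+\le x^4/\Delta^3$, the $h$th summand has $L^2$ norm at most $C2^{-h}/\epsilon$. This proves the claim.

**Step 3: accumulated corrections.** Put

$$\Gamma_e^v=\max_{0\le n'\le n}\sum_{k=n'+1}^n\big(c_e^v(k)-\delta Fw_e\big).$$

Let $G$ be the partial-sum process of $\sum_fa^v_{ef}g_f+a_e^vd_v$. The partial sums of $c_e^v$ are $G-\mathcal SG$. Lemmas 2(a) and 6 give

$$\|G(n)-G(n')\|_p\le C\beta_e^v\sqrt{F(n-n')}.$$

Split the rounds up to $n$ into blocks of length $\theta$, numbered backwards by $h=0,1,\dots$. Let $M_h$ be the maximum of $|G-\mathcal SG|$ on block $h$. Lemma 2(b) gives $\|M_h\|_p\le C\beta_e^v/\epsilon$. Summing $p$th powers shows that $M=\max_hM_h/(h+1)^{1/4}$ obeys the same bound.

With $\chi=\delta F\theta w_e=\Theta(w_e/\epsilon)$,

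$$\Gamma_e^v\le\max_h\big(2(h+1)^{1/4}M-h\chi\big)\le\chi+CM^{4/3}\chi^{-1/3}.$$

By (9), $\sum_{e\ni v}\|\Gamma_e^v\|_2\le C/\epsilon$.

**Step 4: implementation errors.** Fix $e=(i,j)$. W.h.p., the conclusions of Lemma 8 hold at $i$, at $j$, and at all their reserved neighbors. Then, for $v\in e$ and reserved $f\ni v$, the implemented $z_f$ is within $w_f\tilde O(\epsilon^{0.1})$ of its ideal value. Likewise the implemented $r_v$ is within $w_v\tilde O(\epsilon^{0.1})$ of its ideal value. So each offer is within $\delta Fw_f$ of its ideal value.

Since $|g_f|\le m_f/8$, a default then requires a correction of some such $f$, or $w_fr_v/w_v$, to exceed $m_f/8$ in absolute value. By (10) and (12), each of these has $L^p$ norm at most $Cs\sqrt{w_f}=m_f\tilde O(\epsilon^{1/2})$. Each such event has probability $\tilde O(\epsilon^{50})$.

Take a union bound over flows and rounds. Outside an event of probability $\epsilon^{40}$, every allocation used by time $T'$ satisfies

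$$x_e\ge m_e+g_e-\sum_{v\in e}(c_e^v-\delta Fw_e)-\sum_{v\in e}\frac{w_e}{w_v}\Big((r_v-\delta F)^+-\delta Fw_v\Big).\tag{14}$$

By Hölder's inequality, the exceptional event contributes at most $CT\epsilon^{10}\le1$ to $\|Q_e(t)\|_2$.

**Step 5: the queue.** The input's write count is within 2 of $\phi_e$, and the buffer holds at most five main cells. Hence

$$Q_e(t)\le9+\max_{t'\le t}\big[\text{admissions in }(t',t]-\phi_e(t)+\phi_e(t')\big].$$

Replace the centered cumulative admissions by the piecewise linear function that rises by $\xi_e(n)$ during frame $n+4$. The error is at most the largest centered count over an interval of at most $5F$ slots. Since $m_e\ge\ell$, this error has $L^2$ norm at most $C\sqrt{m_e\ell}$.

After the replacement, the maximum above is monotone in $t$ within each frame. It suffices to bound it at frame ends, where it equals

$$\max_{0\le n'\le n}\sum_{k=n'+1}^n\big(\xi_e(k)+m_e-x_e(k)\big).$$

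By (1) and (14), this is at most

$$y_e(n)-\min_{n'}y_e(n')+\sum_{v\in e}\Big(\Gamma_e^v+\frac{w_e}{w_v}\Lambda_v\Big).$$

By Lemma 6, the first two terms contribute at most $Cm_e/\sigma_e+C\sqrt{m_e\ell}$ to the $L^2$ norm.

The bounds in Steps 2 and 3 are uniform in $n$. Together with (7) and (8), they give numbers $q_e=\tilde O(1/\epsilon)$ with

$$\sum_eq_e\le CN/\epsilon+C\sum_e\sqrt{m_e\ell}.$$

For a heavy flow, $\sqrt{m_e\ell}\le2\nu_e/\epsilon$. For a medium flow, $\sqrt{m_e\ell}\le2\nu_e/(\eta\epsilon)$. By Lemma 5, the last sum is at most $CN/\epsilon$. ∎

### E. Proof of Lemma 11

For an input $i$, let $Y_i$ count the backup cells waiting there. For an output $j$, let $Y_j$ count all backup and old cells destined to it. Put $Y=\sum_jY_j$, so that $\sum_vY_v\le2Y$.

Let $O_j\le V_j$ be the number of cells that become old at output $j$ when the epoch ends. Define a counter, initially zero, by $G_j'=(G_j-1)^++O_j$. It bounds the number of old cells at $j$, because at least one is read in any epoch that starts with one. Set

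$$\psi_v=\sum_{\text{light }e=(i,j)\ni v}\nu_eTG_j,\qquad \Phi=\sum_v(Y_v+\psi_v)^2+T^2\sum_jG_j^2.$$

Write $\bar G=\sum_jG_j$. Then $\sum_v\psi_v\le2T\bar G$.

**During the epoch.** Let $\pi_v\in\{0,1\}$ indicate that port $v$ acts in a given backup slot. If flow $(i,j)$ has a backup cell at its input, then either input $i$ writes or the flow's buffer already holds a backup cell. If the buffer holds a backup or old cell, output $j$ reads. Hence $\sum_v\pi_vY_v\ge Y$, and $\Phi$ falls by at least $Y$ in this slot.

Let $\bar Y$ be the average of $Y$ just before the $n_b$ backup slots. Since $Y$ is nonincreasing within the epoch, $\bar Y$ bounds both its time average and its final value. This part of the dynamics is determined by the state at the start of the epoch.

**At the end of the epoch.** Let $A_e$ count the admissions of $e$ in the epoch. By Lemmas 8–10, and by counting all admissions after $T'$, the increase of $Y_v$ is at most

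$$L_v+\sum_{\text{light }e=(i,j)\ni v}A_e\mathbf 1\{G_j>0\},\qquad\text{where }\|L_v\|_2=\tilde O(\epsilon^{-2}).$$

The increase of $Y_v+\psi_v$ is therefore at most

$$D_v=L_v+\sum_e\nu_eTO_j+\sum_e(A_e-\nu_eT)\mathbf 1\{G_j>0\},$$

with both sums over the same light flows. The first sum has $L^2$ norm at most 1. The second is centered and has variance at most $\psi_v$. Thus

$$ED_v\le\epsilon^{-3},\qquad ED_v^2\le\epsilon^{-6}+2\psi_v.$$

Also $E[(G_j')^2]-G_j^2\le-G_j/2+T^{-2}$. Combining these bounds,

$$E[\Phi'-\Phi]\le-n_b\bar Y+4\epsilon^{-3}(\bar Y+T\bar G)+4T\bar G-\tfrac12T^2\bar G+CN\epsilon^{-6}.$$

Since $n_b=\Theta(\epsilon^{-7})$, this gives

$$E[\Phi'-\Phi]\le-\tfrac12n_b(\bar Y+T\bar G)+CN\epsilon^{-6}.\tag{15}$$

By Lemmas 8–10, the average of $EB_0$ over the epoch is at most $CN/\epsilon+\bar Y+T\bar G$. The term $T\bar G$ covers the light cells set aside at outputs that began with old cells. The slots after $T'$ add only $CN\epsilon^{-4}/T$ to the average. Multiplying (15) by $2b$ now proves (2). ∎

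### F. Proof of Theorem 2

In this proof only, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $N$, $R$ and $\lambda$. The constant $C$ remains absolute.

**Stages.** After one idle slot, the scheduler runs stages $k=1,2,\dots$. Each stage starts with a set-up phase of $O(k)$ slots.

The outputs first empty the buffers, which takes at most $6N$ slots. The ports can then signal along any prescribed matching. An input sends a bit by writing or not writing an idle cell, which is read at once. An output sends a bit by reading a prescribed idle cell either at once or one slot later.

Using the $N$ cyclic matchings, every input sends to every output its arrival counts for the first $2^{k-1}$ slots. Output $i$ then relays all the counts to input $i$. All ports now have the same empirical rates $\hat\lambda$, with load $\hat\rho$.

All waiting cells, including those in the admission queues, become backup cells, and the counters $G_j$ are reset to zero. If $1-\hat\rho<1/k$, the switch idles for $2^k$ slots. Otherwise it runs TEMPO tuned to $\hat\lambda$, for the least number of epochs that covers $2^k$ slots. Lemma 7 holds on every sample path, so this scheduler is message-free and lossless.

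**Accurate stages.** Call a stage *accurate* if $|\hat\lambda_e-\lambda_e|\le\zeta\lambda_e$ for all $e$, where $\zeta=\zeta(N,R,\lambda)>0$ is small. In such a stage, the parameter used is within a factor of two of $\epsilon$, so the epoch length is bounded. The tail bound of Lemma 4 also persists, because the inequality used in its proof is strict.

Given the past, each token has a destination law within $C\zeta$ of the estimated one in total variation. So an epoch can be coupled, using the same tokens and initial states, to an epoch with exactly the Poisson admissions for $\hat\lambda$. The two agree except with probability $CNT\zeta$.

The numbers of new cells that wait, become backup cells or become old are bounded by the number of tokens plus the initial spacer contents. These have bounded fourth moments. Hence the estimates for the current backlog, $D_v$ and $O_j$ in Appendix E change by terms whose $L^2$ norms tend to zero with $\zeta$, uniformly in the past. For small enough $\zeta$, (2) and (15) remain valid with an absolute $C$.

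**Summation.** Stage $k$ is inaccurate with probability $\exp(-\Omega(2^k))$. Every fixed moment of the number of cells created so far is polynomial in $2^k$. By the Cauchy–Schwarz inequality, inaccurate stages contribute a finite total to the expected cumulative backlog and to the expected changes of $\Phi$.

By (15), the epochs of an accurate stage increase $E\Phi$ by $O(2^k)$. The cells handed over at the next set-up increase $\sqrt{E\Phi}$ by $O(k)$. By induction, $E\Phi=O(2^k)$ at the boundaries of stage $k$. Each set-up therefore increases $E\Phi$ by $O(k2^{k/2})$, and its own slots add $O(k2^{k/2})$ to the cumulative backlog.

We can replace the factor $2b$ in (2) by one number of order $1/\epsilon$ that bounds it in all accurate stages. By (15), this changes only $C$. Summing over the stages up to $k$, and adding the admission queues and the cells in flight, gives

$$\sum_tEB(t)\le\frac{CN}{\epsilon}2^k+O(k2^{k/2}).$$

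Every time in stage $k$ is at least $2^{k-1}$. Dividing by the time and letting $k\to\infty$ yields $\bar B\le CN/\epsilon\le CN\big(R+1/(1-\rho)\big)$. ∎
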